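# Mislearning the Tails: Correlational Mistakes, Probability Weighting, and Excessive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study searchers who believe that independent draws are serially correlated, and who learn the distribution of the draws from censored histories without any parametric restriction. Their long-run belief is the true distribution passed through a probability weighting function. For a general class of correlational mistakes of either sign, and for every adaptive censoring rule that reveals supposedly correlated draws, this function overweights both tails. It approaches an explicit inverse-S curve when histories are long, and the gambler's fallacy tilts it toward pessimism. In long searches, every such mistake makes agents stop far too late. With free draws they wait until just before the deadline and do no better than an unbiased agent with a bounded number of draws. With costly draws from standard unbounded distributions, their welfare tends to minus infinity as the cost vanishes. A nonparametric Bayesian learning theorem supports these beliefs.

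## 1 Introduction

A roulette player who has watched a run of red moves her chips to black. The same player may buy lottery tickets and insure against remote accidents, as though rare events were much more likely than they are. Economists model these habits separately. The first is the gambler's fallacy, a false belief about correlation (Rabin, 2002; Rabin and Vayanos, 2010). The second is described by an inverse-S probability weighting function (Kahneman and Tversky, 1979; Tversky and Kahneman, 1992). This paper shows that when people learn from experience, the first kind of mistake produces beliefs of the second kind.

My starting point is He (2022). His agents play a two-period stopping game with Gaussian draws and estimate means, and sometimes variances, from their predecessors' histories. Under the gambler's fallacy they become pessimistic and stop too early. Under the opposite mistake they become optimistic and stop too late. He leaves other biases and other censoring mechanisms open. Real searchers also have many periods and rarely know the shape of the distribution they face. Shape matters most in a long search, whose value depends on the upper tail.

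I let agents learn the whole distribution, at any horizon, and obtain four main results.

1. **Correlational mistakes generate probability weighting.** If a draw exceeds some level with probability $p$, agents come to believe that it does so with probability $w(p)$. Under any adaptive censoring rule that reveals supposedly correlated draws, $w$ inflates both tails by a power. When histories are long, $w(p)$ approaches $\Phi(\Phi^{-1}(p)/\sqrt h)$, where $\Phi$ is the standard normal distribution function and $h>1$ measures the mistake. This limit depends on neither the true distribution nor the stopping rule.

2. **Long searches fail.** With free draws, steady-state agents stop within a stochastically bounded number of periods of the deadline, however distant it is. With a small cost $\kappa$ per draw and a regular upper tail, they search for at least $\kappa^{-h+o(1)}$ periods instead of the optimal $\kappa^{-1+o(1)}$, and their payoff diverges to $-\infty$. The sign of the mistake is irrelevant.

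3. **The gambler's fallacy adds pessimism.** Agents overweight the bad tail by a strictly stronger power than the good tail.

4. **Bayesian learning leads to these beliefs**, even though the model class is infinite-dimensional and censoring responds to past data.

For intuition, consider a job seeker who thinks that luck reverses. After a dreadful offer she expects an excellent one, and she usually gets an ordinary one. She does not question reversals, but she can revise her view of how unusual the dreadful offer was. If such offers are common, it was only mild bad luck and little compensation was due. An excellent offer that arrives without a preceding run of bad luck is explained in the same way. A believer in streaks reaches the same conclusion, since she too must explain why extreme offers have ordinary neighbors.

Now give this job seeker $n$ remaining periods. She holds out for an offer that she thinks has probability about $1/n$. Its true probability is about $n^{-h}$. The series $\sum 1/n$ diverges, so she expects to succeed well before the deadline. The series $\sum n^{-h}$ converges, so she typically does not.

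Section 2 sets up the model. Section 3 states the results on beliefs and behavior, and Section 4 treats Bayesian learning. Section 5 reviews related work and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

### 2.1 The Objective Environment

The draws $X_1,\dots,X_L$ are independent with common distribution $F$ on an open interval $I$. The density $f$ is bounded and positive almost everywhere on $I$, and all moments of $F$ are finite. An agent sees the draws in order and cannot recall them. Stopping in period $\tau\le L$ pays $X_\tau-\kappa(\tau-1)$, where $\kappa\ge0$.

The inference results allow more general censoring. A *sampling rule* inspects draws one at a time, in any order, and inspects at least one. Which draw comes next, and whether to quit, may depend on the values already seen and on an independent randomization. Let $A$ be the inspected set and $N=\mathbb E|A|$. A *stopping rule* is the case $A=\{1,\dots,\tau\}$.

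### 2.2 Correlational Mistakes

Agents think that draws are driven by *luck*, a stationary Gaussian process $(Z_t)$ with mean 0, variance 1, and autocorrelations $r_j$. I assume that $r_j$ decays exponentially and that the spectral density $g(\omega)=\sum_{j\in\mathbb Z}r_je^{ij\omega}$ is strictly positive. This covers every stationary invertible ARMA process.

Agents have a *correlational mistake*: $r_j\ne0$ for some $j\ge1$. The mistake is the *gambler's fallacy* if $r_1<0$ and $r_j\le0$ for all $j\ge1$. An example is the stationary version of Rabin and Vayanos's process $\epsilon_t=\omega_t-\alpha\sum_{j\ge1}\delta^j\epsilon_{t-j}$, with Gaussian white noise $\omega_t$ and $\alpha,\delta\in(0,1)$.

Agents do not know how luck translates into payoffs. Let $\mathcal G$ contain all distributions on $I$ with an almost everywhere positive density. The feasible model indexed by $G\in\mathcal G$ says that
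$$X_t=G^{-1}(\Phi(Z_t)).$$
Thus agents are dogmatic about the copula and open-minded about the common marginal $G$. The true marginal $F$ is feasible.

The size of the mistake is
$$h=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{g(\omega)}=\frac1{\operatorname{Var}(Z_0\mid Z_s,\ s\ne0)}.$$
The second equality is Kolmogorov's interpolation formula (Rozanov, 1967). Since $g$ is nonconstant with average 1, Jensen's inequality gives $h>1$. If $r_j=r^{|j|}$, then $h=(1+r^2)/(1-r^2)$.

### 2.3 The Steady State

A distribution $G\in\mathcal G$ is *pseudo-true* for a sampling rule if it minimizes the Kullback-Leibler (KL) divergence from the true distribution of histories to the one predicted by model $G$. Its *weighting function* $w:[0,1]\to[0,1]$ is defined by
$$1-G(x)=w(1-F(x)).$$

**Definition 1.** A *steady state* is a distribution $G$ and a possibly randomized stopping rule such that the rule is optimal under model $G$ and $G$ is pseudo-true for the rule.

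This is a Berk-Nash equilibrium (Esponda and Pouzo, 2016).

### 2.4 Discussion of Behavioral Assumptions

Agents understand the censoring and optimize fully given their model. As in He (2022), their only error is the dogmatic belief about dependence, and they do not test it. Unlike his agents, they know that all periods share one marginal. Example 1 treats his case of two separate pools.

The function $w$ describes beliefs, so the model does not explain the weighting of stated probabilities. Experimental subjects overestimate the frequency of rare experienced events, and their estimates also display the gambler's fallacy. Their choices, however, often underweight those events (Barron and Yechiam, 2009). My model speaks to the first finding and does not account for the second.

## 3 Steady-State Results

### 3.1 Inference about the Distribution from Censored Data

Define the *exposure* of a sampling rule by
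$$d=\frac1N\,\mathbb E\sum_{t\in A}\frac1{\operatorname{Var}(Z_t\mid Z_s,\ s\text{ inspected before }t)},$$
where the variances come from the agents' Gaussian model. We have $1\le d\le h$. Exposure exceeds 1 exactly when, with positive probability, a history contains two draws that agents consider correlated.

**Proposition 1.**

*(a) Every sampling rule has a unique pseudo-true distribution. If the rule is described in terms of the true quantiles $F(X_t)$, its weighting function does not depend on $F$.*

*(b) If $d=1$, then $w(p)=p$. If $d>1$, then $w$ is strictly concave near 0 and strictly convex near 1. As $p\to0$, both $w(p)$ and $1-w(1-p)$ lie between $p^{1/d+o(1)}$ and $p^{1/h+o(1)}$.*

*(c) Along any sequence of horizons and stopping rules with $\mathbb E\tau\to\infty$, the function $w$ converges uniformly to*
$$w_h(p)=\Phi\big(\Phi^{-1}(p)/\sqrt h\big).$$

By part (b), the ratio of perceived to true probability diverges in both tails. No way of collecting data avoids this, short of never showing agents two draws that they think are related. The limit $w_h$ is concave and above the diagonal on $(0,1/2)$, and convex and below the diagonal on $(1/2,1)$.

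The proof replaces $G$ by the map from true normal scores to perceived luck. The KL divergence is convex in this map under every sampling rule. Its first-order condition says that the true density $\rho$ of perceived luck satisfies
$$-(\log\rho)'(z)=D\,z+b,$$
where the function $D$ takes values in $[d,h]$ and the function $b$ is bounded. Agents expect luck to be standard normal, which corresponds to $D=1$ and $b=0$. So extreme luck occurs much less often than they expect.

Without censoring, a short argument exhibits the same force for non-Gaussian dependence.

**Proposition 2.** *Suppose all $L$ draws are observed and agents believe in an arbitrary positive copula density $\mathsf c$ on $(0,1)^L$. Suppose $G$ is pseudo-true, with finite divergence $K$. Let $\nu$ be the true density of $G(X_1)$, and put*
$$S(v)=\frac1L\sum_{t=1}^L\mathrm{KL}\big(\nu^{\otimes(L-1)}\,\big\|\,\mathsf c(\cdot\mid u_t=v)\big).$$
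*Then $\frac{dG}{dF}(x)=e^{S(G(x))-K}$ almost everywhere. If, for some $t$, the law $\mathsf c(\cdot\mid u_t=v)$ gives vanishing mass to each compact subset of $(0,1)^{L-1}$ as $v\to1$, then $w(p)/p\to\infty$ as $p\to0$. The analogous statement holds for the lower tail.*

An outcome is therefore overweighted to the extent that it leads agents to mispredict the other draws. The rest of the paper returns to Gaussian luck.

### 3.2 Steady-State Stopping Behavior

**Proposition 3.** *A steady state exists for every $L$ and $\kappa\ge0$.*

Call $F$ *regular* if for every $\eta<1$ there is a constant $C_\eta$ with $f\le C_\eta(1-F)^\eta$. The normal, lognormal, logistic, and exponential distributions are regular. The next result holds uniformly over steady states. Probabilities and payoffs are computed under the truth.

**Proposition 4.** *Fix any correlational mistake.*

*(a) Let $\kappa=0$. For each $a\in(1,h)$ there is a constant $C$ such that, for every horizon $L$ and every steady state,*
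$$\mathbb P(\tau\le L-n)\le Cn^{1-a}\qquad\text{for all }n\ge1.$$
*Moreover, there is a fixed $L_0$ such that every steady state, at every horizon, pays less than optimal search with $L_0$ draws.*

*(b) Let $F$ be regular, and let $\kappa\to0$ with any horizons $L\ge\kappa^{-h}$. Then steady states satisfy $\mathbb E\tau\ge\kappa^{-h+o(1)}$, and their expected payoffs tend to $-\infty$. Under the gambler's fallacy, $\mathbb E\tau=\kappa^{-h+o(1)}$.*

*(c) In the setting of (b), an unbiased agent who knows $F$ has $\mathbb E\tau=\kappa^{-1+o(1)}$. So does an agent who has the gambler's fallacy but knows $F$.*

As search becomes long and cheap, the optimal payoff rises to $\sup I$. An arbitrarily small correlational mistake destroys this frictionless limit. Part (c) shows that learning is responsible for the change in exponent: the gambler's fallacy alone leaves it at 1.

The early stopping that He (2022) finds with two periods and Gaussian marginals thus gives way to late stopping here. Opposite mistakes now have the same effect. The comparison is asymptotic, and for a small mistake the relevant horizons can be very long.

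Behavior also reinforces the distortion. An agent who rejects a high draw goes on to see that its successors are ordinary, which gives her further reason to consider that draw unremarkable. This feedback pushes $D$ to its largest possible value, $h$, over the range of draws that she rejects.

### 3.3 The Gambler's Fallacy and Pessimism

The limit $w_h$ treats the two tails alike. At a fixed horizon, optimal stopping under the gambler's fallacy breaks this symmetry.

**Proposition 5.** *Under the gambler's fallacy, consider any steady state with $\mathbb P(\tau\ge2)>0$.*

*(a) Beliefs are pessimistic on average: $\int_0^1\Phi^{-1}(w(p))\,dp<0$. (Correct beliefs give zero.)*

*(b) There is $d'>d>1$ such that $w(p)=p^{1/d+o(1)}$ and $1-w(1-p)=p^{1/d'+o(1)}$ as $p\to0$.*

*(c) If $\sum_{j\ge1}|r_j|\le1/5$, then $w(p)+w(1-p)<1$ for all $p\in(0,1)$. In particular, $w(1/2)<1/2$.*

The inequality in (c) is the property that Kahneman and Tversky (1979) call subcertainty. It says that a bad tail always seems more likely than an equally probable good tail. For scale, every gambler's fallacy has $\sum_{j\ge1}|r_j|<1/2$.

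**Example 1.** Let $L=2$, and let agents estimate a separate marginal for each period, as in He (2022). Suppose they continue below a finite cutoff. Write $r=r_1$ and $s^2=1-r^2$. Express period-$t$ luck as $k_t(Y_t)$, where $Y_t=\Phi^{-1}(F(X_t))$, and put $m=\mathbb E[k_1\mid\text{continue}]$. Up to a constant, the divergence is
$$\mathbb E\Big[\frac{k_1^2}2-\log k_1'\Big]+\mathbb P(\text{continue})\Big\{\frac{r^2\operatorname{Var}(k_1\mid\text{continue})}{2s^2}+\mathbb E\Big[\frac{(k_2-rm)^2}{2s^2}-\log k_2'\Big]\Big\}.$$
The last expectation is minimized by $k_2(y)=rm+sy$, at a value independent of $m$. Shifting $k_1$ then affects only the first term, so a minimizer has $\mathbb Ek_1=0$ and hence $m<0$. The second-period weighting function is exactly
$$w(p)=\Phi\big(s\,\Phi^{-1}(p)-rm\big).$$
The size of the mistake determines curvature, while its interaction with censoring determines elevation. Peters et al. (2020) fit this two-parameter family to experimental weighting functions. Their estimates have the signs implied by $r<0$, although matching their curvature would require a large mistake.

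## 4 Convergence of Beliefs

Fix $L$. Agents $n=1,2,\dots$ act in turn, each with fresh draws. Agent $n$'s sampling rule is any measurable function of earlier histories, such as an optimal rule given her inherited belief. Let $\Pi$ be the initial prior on $\mathcal G$ and $\Pi_n$ the posterior after $n$ histories. Let $G_n$ be pseudo-true for the *pooled rule*, which follows one of the first $n$ rules chosen uniformly at random.

Write $z_G=\Phi^{-1}\circ G$ and
$$\Delta(G,\tilde G)=\|z_G-z_{\tilde G}\|_{L^2(F)}+\|\log z_G'-\log z_{\tilde G}'\|_{L^1(F)}.$$
Call $\Pi$ *rich* if it gives positive probability to every $\Delta$-ball around every pseudo-true distribution. Such priors exist by Lemma A.3. Richness places no restriction on what else the prior supports.

**Proposition 6.** *If $\Pi$ is rich, then almost surely, for every $\eta>0$,*
$$\Pi_n\Big\{G:\sup_x|G(x)-G_n(x)|>\eta\Big\}\to0.$$

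Proposition 1 applies to every $G_n$, whether or not behavior settles down. If agents use stopping rules whose continuation probabilities converge almost everywhere, beliefs converge to the pseudo-true distribution of the limit rule. This follows from the continuity established in the proof of Proposition 3. I do not prove that behavior converges.

### 4.1 Proof Outline for Proposition 6

A uniform law of large numbers fails on $\mathcal G$, because a density can have spikes at the observed draws. I split the negative log-likelihood into a positive quadratic form and the negative log-likelihood of an auxiliary i.i.d. model. The quadratic form has a locally uniform lower bound, because the map from draws to luck is monotone. After integration against the prior, a nonnegative martingale controls the spikes in the i.i.d. part. Compactness of the space of monotone maps then makes these local bounds global.

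## 5 Related Theoretical Literature

The closest paper is He (2022), from which I take the question, the steady-state formulation, and the censoring argument behind Proposition 5(a). Its earlier version (He, 2019) allows known log-concave shapes and derives pessimistic inference about means in longer games. Both versions show that agents exaggerate a Gaussian variance, building on the fictitious variation of Rabin (2002) and Rabin and Vayanos (2010). That is the parametric precursor of Proposition 1.

Without censoring, the agents' problem is a mean-field variational approximation to their copula, and the identity in Proposition 2 is the usual mean-field equation. The shrinkage of variances in Gaussian mean-field approximations is well known; see Margossian and Saul (2023). Statisticians also know that a misspecified copula can contaminate inference about marginals (Smith et al., 2023). Convexity in transport maps goes back to McCann (1997). The contributions here are the link to probability weighting, the treatment of arbitrary adaptive censoring, and the consequences for equilibrium search.

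Existing foundations for probability weighting rest on noisy perception (Steiner and Stewart, 2016; Tong et al., 2025), on learning that ends after finitely many observations (De Lara, 2017), or on caution about sampling error (Peters et al., 2020). The last paper observes that an inflated Gaussian scale gives the curve $w_h$. In my model the distortion survives unlimited, perfectly perceived data.

Frick, Iijima, and Ishii (2020) show that small misspecifications can have large effects on social learning. Li and Liu (2026) obtain small-cost welfare exponents for biased agents in sequential hypothesis testing. Their agents eventually identify the best action and their losses vanish with the cost, whereas the loss in Proposition 4(b) diverges.

Proposition 6 follows the tradition of Berk (1966) and, for endogenous data, Esponda, Pouzo, and Yamamoto (2021). Its separate bounds on the numerator and denominator of the posterior follow Schwartz (1965). Kleijn and van der Vaart (2006) treat misspecified nonparametric learning with i.i.d. data.

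## 6 Concluding Remarks

An agent with a fixed false belief about dependence and a flexible belief about the marginal distorts the marginal to accommodate her error. The distortion takes the form of probability weighting, and it is proportionally largest in the tails, which govern long searches.

The theory has a testable implication. When people estimate a distribution from sequential experience, those who expect strong reversals and those who expect strong streaks should both overestimate its tails more than those who expect neither. Uniqueness of the steady state, convergence of behavior, and the analysis of censored data under non-Gaussian copulas remain open.

# Appendix

## A1 Proofs

### A1.1 Preliminary Results

The symbols $\mathbb P$ and $\mathbb E$ refer to the truth. Let $\phi$ be the standard normal density and $\bar\Phi=1-\Phi$. The scores $Y_t=\Phi^{-1}(F(X_t))$ are i.i.d. standard normal. For a function $\psi$ on $\mathbb R$, write $\mathbb E\psi=\int\psi\phi$ and $\|\psi\|^2=\mathbb E\psi^2$.

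Given $G$, put
$$k=\Phi^{-1}\circ G\circ F^{-1}\circ\Phi,\qquad T=G^{-1}\circ\Phi.$$
Then perceived luck is $Z_t=k(Y_t)$, and $X_t=T(Z_t)$. Members of $\mathcal G$ correspond to increasing, locally absolutely continuous bijections $k$ of $\mathbb R$ with $k'>0$ almost everywhere.

Let $\Sigma_A=(r_{s-t})_{s,t\in A}$, $\Sigma_n=\Sigma_{\{1,\dots,n\}}$, $\lambda=\min g$, and $\Lambda=\max g$. Positive constants $c,C$ may change between lines. They may depend on $(r_j)$, $F$, and explicitly fixed parameters. They do not otherwise depend on $L$, $\kappa$, or the rule.

**Lemma A.1.** *There is $\theta>0$ such that the following hold for all finite $A$.*

*(i) The eigenvalues of $\Sigma_A$ lie in $[\lambda,\Lambda]$, and $|(\Sigma_A^{-1})_{st}|\le Ce^{-\theta|s-t|}$.*

*(ii) The entry $(\Sigma_A^{-1})_{tt}$ is nondecreasing in $A$ and tends to $h$ as $A\uparrow\mathbb Z$.*

*(iii) Let $H_t=\sum_{s=1}^te^{-\theta(t-s)}|Z_s|$. In the agents' model, given $Z_1,\dots,Z_t$, the mean of $Z_{t+j}$ is at most $Ce^{-\theta j}H_t$ in absolute value. The conditional covariance of $Z_{t+i}$ and $Z_{t+j}$ is within $Ce^{-\theta(i+j)}$ of $r_{i-j}$.*

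*(iv) Suppose $r_j\le0$ for all $j\ge1$, and let $\bar r=2\sum_{j\ge1}|r_j|$. Then $\bar r<1$, and $\Sigma_A^{-1}$ has nonnegative entries and row sums at most $1/(1-\bar r)$. The conditional means in (iii) are nonincreasing in each of $Z_1,\dots,Z_t$.*

*Proof.* (i) The eigenvalue bounds follow from $v^\top\Sigma_Av=\frac1{2\pi}\int|\sum_s v_se^{is\omega}|^2g(\omega)\,d\omega$. For the decay I use the conjugation argument of Combes and Thomas (1973). Let $V=\operatorname{diag}(e^{\pm\theta s})$. For small $\theta$, the operator norm of $V\Sigma_AV^{-1}-\Sigma_A$ is at most $\sum_j|r_j|(e^{\theta|j|}-1)\le\lambda/2$. Hence $V\Sigma_A^{-1}V^{-1}$ has norm at most $2/\lambda$, which bounds its entries.

(ii) This entry equals $1/\operatorname{Var}(Z_t\mid Z_{A\setminus\{t\}})$.

(iii) Reduce $\theta$ so that $|r_j|\le Ce^{-2\theta|j|}$. With $v_j=(r_{t+j-s})_{s\le t}$, the regression coefficients are $\Sigma_t^{-1}v_j$. The coefficient on $Z_s$ is bounded by
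$$C\sum_{s'\le t}e^{-2\theta(t+j-s')}e^{-\theta|s'-s|}\le Ce^{-\theta j}e^{-\theta(t-s)}.$$
The covariance correction is $v_i^\top\Sigma_t^{-1}v_j$, and $|v_j|\le Ce^{-\theta j}$.

(iv) We have $\bar r=1-g(0)<1$. The matrix $\Sigma_A$ is the identity minus a nonnegative matrix with row sums at most $\bar r$. Expand the inverse as a geometric series and note that $v_j\le0$. ∎

### A1.2 Proof of Proposition 1

The event $\{t\in A\}$ is independent of $Y_t$. This gives Wald's identity, $\mathbb E\sum_{t\in A}\psi(Y_t)=N\,\mathbb E\psi$. Define
$$B(\psi,\chi)=\frac1N\,\mathbb E\big[\psi(Y_A)^\top\Sigma_A^{-1}\chi(Y_A)\big],$$
with functions applied coordinatewise. Then $\|\psi\|^2/\Lambda\le B(\psi,\psi)\le\|\psi\|^2/\lambda$.

The rule's choice probabilities cancel from likelihood ratios. Up to a constant, the divergence is therefore $N$ times
$$J(k)=\tfrac12B(k,k)-\mathbb E\log k'.$$
To handle infinite values, let $\beta=1/(2\Lambda)$ and $B^\circ(k,k)=B(k,k)-\beta\|k\|^2\ge\beta\|k\|^2$. Let $Q_k$ have distribution function $\Phi(\sqrt\beta\,k)$, with derivative $q_k$. Regrouping the log-likelihood ratio before taking expectations gives
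$$J(k)=\tfrac12B^\circ(k,k)+\mathrm{KL}(\Phi\,\|\,Q_k)+c_0,\qquad c_0=\tfrac12(1+\log\beta).\tag{1}$$
Both variable terms are nonnegative, and the first is infinite when $k\notin L^2(\phi)$. Viewing $Q_k$ as a law on $[-\infty,\infty]$, formula (1) defines $J$ for every nondecreasing $k:\mathbb R\to[-\infty,\infty]$. On $L^2(\phi)$ it agrees with the first formula, with $k'$ the almost everywhere derivative.

Define
$$D(y)=\frac1N\sum_t\mathbb E\big[\mathbf 1\{t\in A\}(\Sigma_A^{-1})_{tt}\mid Y_t=y\big],$$
$$b(y)=\frac1N\sum_t\sum_{s\ne t}\mathbb E\big[\mathbf 1\{s,t\in A\}(\Sigma_A^{-1})_{ts}\,k(Y_s)\mid Y_t=y\big].$$

**Lemma A.2.** *The functional $J$ has a unique nondecreasing minimizer $k$, which is a $C^1$ bijection of $\mathbb R$ with $k'>0$. It satisfies $B(k,1)=0$ and*
$$J(\tilde k)\ge J(k)+\|\tilde k-k\|^2/(2\Lambda)\quad\text{for all nondecreasing }\tilde k.\tag{2}$$
*The true density $\rho$ of $Z=k(Y)$ is positive and locally Lipschitz. For almost every $z=k(y)$,*
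$$-(\log\rho)'(z)=D(y)z+b(y),\qquad d\le D(y)\le h,\qquad|b(y)|\le C.\tag{3}$$

*Proof.* **Existence.** On the cone of nondecreasing functions in $L^2(\phi)$, the functional $J-\frac12B$ is convex. So $J$ is strongly convex, and any minimizing sequence is Cauchy in $L^2(\phi)$. Convergence of monotone functions in $L^2(\phi)$ implies weak convergence of the laws $Q_k$. KL divergence is weakly lower semicontinuous, so by (1) the limit is a minimizer. Strong convexity gives (2).

**Coefficients.** The upper bound on $D$ follows from Lemma A.1(ii). For the lower bound, discard the indices inspected after $t$. The remaining expression is independent of $Y_t$, and its normalized sum is $d$.

The event that at least one of $s,t$ is inspected is independent of $(Y_s,Y_t)$. Hence
$$|b(y)|\le\frac CN\sum_{s\ne t}e^{-\theta|s-t|}\big(\mathbb P(s\in A)+\mathbb P(t\in A)\big)\,\mathbb E|k|\le C\,\mathbb E|k|.$$
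Optimality against rescaling $k$ gives $B(k,k)=1$. Thus $\|k\|^2\le\Lambda$ and $|b|\le C$.

**First-order condition.** Put $u=Dk+b$, so that $B(k,\psi)=\mathbb E[u\psi]$. Optimality against adding constants gives $\mathbb Eu=0$. Let $R(y)=\int_y^\infty u\phi$. By Fubini's theorem, $\mathbb E[u\psi]=\int R\,d\psi$ for every nondecreasing $\psi\in L^2(\phi)$.

For nondecreasing Lipschitz $\psi$, differentiate $J(k+s\psi)$ at $s=0^+$, using monotone convergence. This gives $\int R\psi'\ge\int\psi'\phi/k'$, so $R\ge\phi/k'$ almost everywhere. Consequently
$$1=B(k,k)=\int R\,dk\ge\int Rk'\ge1.$$
It follows that $k'=\phi/R$ almost everywhere, and that the singular part of $dk$ is carried by $\{R=0\}$.

The function $R$ is locally Lipschitz, so a zero of $R$ would make $k'$ fail to be locally integrable. Thus $R>0$ and $k$ is $C^1$. If $k$ were bounded above, $R/\bar\Phi$ would be bounded on $[0,\infty)$. That would force $k'\to\infty$, a contradiction. The same argument applies below.

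Finally, $\rho(k(y))=\phi(y)/k'(y)=R(y)$. Differentiating gives $(\log\rho)'(k(y))=-u(y)$. ∎

Let $\mathcal K$ be the set of minimizers over all horizons and sampling rules.

**Lemma A.3.** *Uniformly over $\mathcal K$,*
$$ce^{-hz^2/2-C|z|}\le\rho(z)\le Ce^{-dz^2/2+C|z|},\qquad\mathbb P(Z>z)\le C\rho(z)\ \text{ for }z\ge0.\tag{4}$$
*Each absolute moment of $\rho$ and of $G$ is uniformly bounded. Every sequence in $\mathcal K$ has a subsequence converging in $\Delta$ to an increasing $C^1$ bijection of $\mathbb R$, with $k$ and $k'$ also converging pointwise.*

*Proof.* Integrate (3) from 0 and use $\int\rho=1$ to bound $\rho(0)$ above and below. For $z,s\ge0$, (3) also gives $\rho(z+s)\le\rho(z)e^{-s^2/2+Cs}$. This proves (4) and bounds the moments of $\rho$.

The lower bound in (4) implies $1-G\le C(1-F)^{1/(h+1)}$ and $G\le CF^{1/(h+1)}$. These bound the moments of $G$.

The bounds in (4) also give $|k(y)|\le C(1+|y|)$. Since $k'=\phi/\rho(k)$, they give $|\log k'(y)|\le C(1+y^2)$. By (3), (4), and the Arzelà-Ascoli theorem, a subsequence of the densities converges locally uniformly to a positive density. Then $k$ and $k'$ converge pointwise. In these coordinates $\Delta=\|k-\tilde k\|+\mathbb E|\log k'-\log\tilde k'|$, so dominated convergence finishes the proof. ∎

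**Part (a).** This follows from Lemma A.2, because $J$ involves only the scores $Y_t$.

**Part (b).** If $d=1$, then $\Sigma_A$ is almost surely the identity, so $G=F$ has zero divergence.

Suppose $d>1$. At $p=\mathbb P(Z>z)$ we have $w(p)=\bar\Phi(z)$ and $w'(p)=\phi(z)/\rho(z)$. By (3), the derivative of $\log(\phi/\rho)$ is $(D-1)z+b$. It is positive for $z>C/(d-1)$ and negative for $z<-C/(d-1)$. Since $p$ decreases in $z$, this proves the curvature claims. The power bounds follow from (4).

**Part (c).** Let $\Gamma_j$ be the Fourier coefficients of $1/g$. They decay exponentially because $1/g$ is analytic. Also $\Gamma_0=h$ and $\sum_j\Gamma_j=1/g(0)$. Put $\Gamma^{(n)}=(\Gamma_{s-t})_{s,t\le n}$.

The $(s,t)$ entry of $\mathrm{Id}-\Sigma_n\Gamma^{(n)}$ is $\sum_{v\notin[1,n]}r_{s-v}\Gamma_{v-t}$. The absolute values of these entries sum to at most $C$. By Lemma A.1(i), the same holds for $\Sigma_n^{-1}-\Gamma^{(n)}$.

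Take any $k$ with $\mathbb Ek^4\le C$. Put $\mu=\mathbb Ek$ and $Z^*=\max_{t\le\tau}|Z_t|$. Wald's identity gives $\mathbb E(Z^*)^2\le(N\,\mathbb Ek^4)^{1/2}\le C\sqrt N$. For $j\ge1$,
$$\mathbb E\sum_{j<t\le\tau}Z_{t-j}Z_t=\mu\,\mathbb E\sum_{s\le\tau-j}Z_s=N\mu^2+O(j\,\mathbb EZ^*).$$
Therefore
$$B(k,k)=h\operatorname{Var}(k)+\mu^2/g(0)+O(N^{-1/2}).$$

Let $J_\infty$ be $J$ with $B$ replaced by this limit. It is strongly convex and, up to a constant, equals
$$\mu^2/(2g(0))+\mathrm{KL}\big(\Phi\,\|\,\Phi(\sqrt h\,(k-\mu))\big).$$
Its minimizer is thus $k_\infty(y)=y/\sqrt h$.

The approximation applies to $k_\infty$ and, by Lemma A.3, to the pseudo-true $k$. Hence $J_\infty(k)\le J_\infty(k_\infty)+O(N^{-1/2})$, and so $\|k-k_\infty\|\to0$. By monotonicity, $\Phi\circ k\to\Phi\circ k_\infty$ uniformly, which is the claim. ∎

### A1.3 Proof of Proposition 2

Changing variables to $U_t=G(X_t)$ turns the divergence into $\mathrm{KL}(\nu^{\otimes L}\|\mathsf c)$. Every almost everywhere positive density $\nu$ on $(0,1)$ arises from some $G\in\mathcal G$.

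Perturb $\nu$ to $\nu(1+s\psi)$, where $\psi$ is bounded and $\int\nu\psi=0$. The derivative at $s=0$ is
$$\mathbb E\Big[\sum_t\psi(U_t)\log\frac{\nu^{\otimes L}}{\mathsf c}(U)\Big]=L\int\nu\psi\,(\log\nu+S).$$
It vanishes for all such $\psi$, so $\log\nu+S$ is constant. Its $\nu$-average is $K$, by the chain rule for KL divergence. Since $dG/dF=1/\nu(G)$, the identity follows.

For the last claim, fix a compact set of $\nu^{\otimes(L-1)}$-probability at least $1/2$. Its probability under $\mathsf c(\cdot\mid u_t=v)$ vanishes, so $S(v)\to\infty$ by the data-processing inequality. ∎

### A1.4 Proof of Proposition 3

Represent a stopping rule by the functions $\pi_t(y_1,\dots,y_{t-1})=\mathbb P(\tau\ge t\mid Y=y)$, where $1=\pi_1\ge\dots\ge\pi_L\ge\pi_{L+1}=0$. These form a convex, compact, metrizable set in the weak* topology of $L^\infty$. For fixed $\psi\in L^2(\phi)$, both $N$ and $NB(\psi,\psi)$ are continuous and affine in $\pi$.

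Let $\pi^n\to\pi$, with objectives $J_n$ and minimizers $k_n$. Along any subsequence converging to some $k$ as in Lemma A.3, we have $J_n(k_n)\to J(k)$. Also $J_n(\psi)\to J(\psi)$ for each fixed $\psi$. So $k$ is the minimizer for $\pi$, and the whole sequence converges to it.

The perceived density of $(Y_1,\dots,Y_L)$ then converges pointwise, and hence in $L^1$ by Scheffé's lemma. Perceived second moments of $X_t$ are bounded, so the product of this density with $X_t$ also converges in $L^1$.

It follows that the perceived payoff of a rule $\tilde\pi$, under the belief induced by $\pi$, is jointly continuous in $(\tilde\pi,\pi)$. It is affine in $\tilde\pi$. The best-response correspondence thus has a closed graph and nonempty convex values. The Kakutani-Fan-Glicksberg theorem gives a fixed point. ∎

### A1.5 Proof of Proposition 4

Let $W_t$ be the perceived value of continuing after $Z_1,\dots,Z_t$, net of future costs. An optimal rule almost surely stops when $X_t>W_t$ and continues when $X_t<W_t$. The true and perceived laws have the same null sets, so this holds under both.

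Fix $\epsilon\in(0,1/4)$ and put $\zeta_m=\sqrt{2(1-\epsilon)\log m}$. Call an integer $m$ *admissible* if $\kappa=0$, or if $F$ is regular and $\kappa\le m^{-1-\epsilon}$.

**Lemma A.4.** *There is $m_0$ such that, under any pseudo-true belief and for any admissible $m\ge m_0$, we have $W_t>T(\zeta_m)$ whenever $t\le L-m$ and $H_t\le m$.*

*Proof.* Let $\ell=\lceil(\log m)^2\rceil$ and $n=\lfloor m/\ell\rfloor$. Consider the plan that may stop only at dates $t+\ell,\dots,t+n\ell$. It accepts the first of these draws with luck above $\zeta_m+1$, and accepts the last one if there is none.

By Lemma A.1(iii), luck at these dates has conditional means $O(me^{-\theta\ell})$. Its conditional covariance matrix is entrywise within $O(e^{-\theta\ell})$ of the identity. By the Gaussian KL formula and Pinsker's inequality, its law is within $O(m^{-K})$ of the i.i.d. standard normal law in total variation, for every $K$. Since $\bar\Phi(\zeta_m+1)\ge m^{-1+\epsilon/2}$ for large $m$, the perceived probability of finding no acceptable draw is $O(m^{-K})$ for every $K$.

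The moment bounds on $G$ and Markov's inequality give $|T(\zeta_m+1)|\le Cm$. The last draw has a bounded conditional second moment, by the Cauchy-Schwarz inequality, because the density of its luck relative to $\phi$ is bounded in $L^2(\phi)$. A second application of Cauchy-Schwarz, to the failure event, gives
$$W_t\ge T(\zeta_m+1)-\kappa m-O(m^{-K})\quad\text{for every }K.$$

Now $T'=\rho/f(T)$ almost everywhere. Boundedness of $f$ and (4) give $T(\zeta_m+1)-T(\zeta_m)\ge m^{-h}$ for large $m$. This settles the case $\kappa=0$.

If $F$ is regular, (4) gives $T'(z)\ge c_\eta\,\rho(z)^{1-\eta}$ for $z\ge0$ and every $\eta\in(0,1)$. So, uniformly over $\mathcal K$,
$$T(z+1)-T(z)\ge e^{-o(z^2)}\quad\text{as }z\to\infty.\tag{5}$$
At $z=\zeta_m$ this is $m^{-o(1)}$, while $\kappa m\le m^{-\epsilon}$. ∎

By Minkowski's inequality, $H_t$ has uniformly bounded true moments of every order. So for admissible $m\ge m_0$,
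$$\mathbb P(\tau=t)\le\mathbb P(Z>\zeta_m)+Cm^{-h}\qquad(t\le L-m).\tag{6}$$
Wald's identity also gives
$$\mathbb E\sum_{t\le\tau}H_{t-1}\le C\,\mathbb E\sum_{t\le\tau}|Z_t|\le CN.\tag{7}$$

Put $M=L/2$ in part (a) and $M=1/\kappa$ in parts (b) and (c). Let $m=\lfloor M^{1/(1+\epsilon)}\rfloor$. For large $M$, this $m$ is admissible and $L-m\ge M$.

**Step 1: searches are long.** By (4) with $d\ge1$, and by (6), we have $\mathbb P(\tau=t)\le m^{-1+2\epsilon}$ for $t\le M$. Hence $N\ge cm^{1-2\epsilon}$. Since this holds for every $\epsilon$,
$$N\ge M^{1-o(1)}.\tag{8}$$
In particular, $m/N\to0$ for each fixed $\epsilon$.

**Step 2: long searches push $D$ to $h$.** Fix $j$, and let $h_j=1/\operatorname{Var}(Z_0\mid Z_s,\ 0<|s|\le j)$. Take $j<t\le L-m-j$. Suppose that $\tau\ge t$, that $H_{t-1}\le m/2$, and that $|Z_t|,\dots,|Z_{t+j}|\le\zeta_m$. For large $m$ we then have $H_t,\dots,H_{t+j}\le m$. Lemma A.4 gives $\tau>t+j$, so $(\Sigma_\tau^{-1})_{tt}\ge h_j$.

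In a steady state, the belief is pseudo-true for this same rule. By independence of the draws and (7), for almost every $y$ with $|k(y)|\le\zeta_m$,
$$D(y)\ge h_j\,\mathbb P(|Z|\le\zeta_m)^j\Big(1-\frac{m+2j}N-\frac Cm\Big).$$
Since $h_j\uparrow h$, we have $D\ge h-\epsilon$ on this range for all large $M$. Integrating (3) and using (4) gives
$$\mathbb P(Z>\zeta_n)\le Cn^{-(h-2\epsilon)(1-\epsilon)}\qquad(1\le n\le m).\tag{9}$$

**Step 3: part (a).** Fix $a\in(1,h)$. Apply (6) at $t=L-n$ with $\min\{n,m\}$ in place of $m$. This number is at least $cn^{1/(1+\epsilon)}$. For small $\epsilon$, (9) gives $\mathbb P(\tau=L-n)\le Cn^{-a}$. Enlarging $C$ covers bounded $n$ and bounded $L$. Summing proves the first claim.

Consequently, for every $n\ge1$,
$$\mathbb P\big(1-F(X_\tau)\le p\big)\le Cn^{1-a}+np.$$
Taking $n=\lceil p^{-1/a}\rceil$ bounds this by $Cp^{1-1/a}$. So $X_\tau$ is stochastically dominated by the fixed distribution on $I$ with survival function $\min\{1,C(1-F)^{1-1/a}\}$. That distribution has a finite mean strictly below $\sup I$. The optimal payoff with $L_0$ draws tends to $\sup I$ as $L_0\to\infty$, which proves the second claim.

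**Step 4: the lower bound and welfare in (b).** For any $a\in(1,h)$, (6) and (9) with small $\epsilon$ give $\mathbb P(\tau=t)\le C\kappa^a$ for $t\le L-m$. Since $L-m\ge\kappa^{-h}/2$, we get $N\ge c\kappa^{-a}$.

By Wald's identity, $\mathbb EX_\tau\le(N\,\mathbb E|X_1|^q)^{1/q}$ for every $q\ge1$. The expected payoff is therefore at most
$$C_qN^{1/q}-cN^{1-1/a}+\kappa.$$
This tends to $-\infty$ when $1/q<1-1/a$.

**Step 5: the upper bound in (b).** Suppose $r_j\le0$ for all $j\ge1$. By (7), there is a constant $K$ with
$$\sum_t\mathbb P(\tau\ge t,\ H_{t-1}\le K)\ge N/2.$$
Suppose $H_{t-1}\le K$ and $Z_t\ge0$. By Lemma A.1(iii) and (iv), all future luck has conditional mean at most some constant $C_1>0$ and variance at most 1. So each future draw is perceived to be stochastically dominated by $\bar X=T(C_1+|\xi|)$, where $\xi$ is standard normal.

Let $\zeta=\sqrt{2(1+\epsilon)\log(1/\kappa)}$ and $x=T(\zeta)$. Bounding the value of continuing by the expected best future payoff gives
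$$W_t\le x+\sum_{j\ge1}\mathbb E(\bar X-x-\kappa j)^+\le x+\frac{\mathbb E[((\bar X-x)^+)^2]}{2\kappa}.$$
Here $\mathbb P(\bar X>x)=\kappa^{1+\epsilon+o(1)}$. Also $(\bar X-x)^+\le\bar X-T(0)$, which has bounded moments of every order. Hölder's inequality gives $W_t\le x+\kappa^{\epsilon/2}$ for small $\kappa$. By (5), this is below $T(\zeta+1)$.

The agent therefore stops whenever $H_{t-1}\le K$ and $Z_t>\zeta+1$. Summing over $t$,
$$1\ge\tfrac12N\,\mathbb P(Z>\zeta+1).\tag{10}$$
By (4), $N\le\kappa^{-h(1+\epsilon)+o(1)}$, and $\epsilon$ is arbitrary.

**Step 6: part (c).** The belief $G=F$ is pseudo-true for the rule that stops at once. The derivations of (8) and (10) use only optimality against some pseudo-true belief, and they remain valid when $r_j=0$ for all $j\ge1$. Now $\rho=\phi$, so they give $N=\kappa^{-1+o(1)}$. ∎

### A1.6 Proof of Proposition 5

**Monotonicity.** Given the past, future luck equals its conditional mean plus a residual whose law does not depend on the past. Write continuation plans as functions of the residuals. Lemma A.1(iv) then shows that $W_t$ is nonincreasing in $Z_1,\dots,Z_t$.

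So $X_t-W_t$ is strictly increasing in $Z_t$ and nondecreasing in earlier luck. Ties have probability zero, and we may take $\tau$ to be nonincreasing in every draw. Since $W_t<\sup I$, the agent stops at $t$ whenever $Z_t$ is large enough given the past. The first-period cutoff is finite, because $\mathbb P(\tau\ge2)>0$.

**Part (a).** Let $\sum_{s\le t}a_{ts}Z_s$ be the agent's standardized error in forecasting $Z_t$. Then $a_{tt}\ge1$, $a_{ts}\ge0$, and $a_{21}>0$. Moreover,
$$(\Sigma_n^{-1})_{st}=\sum_{v=\max(s,t)}^na_{vs}a_{vt}.$$
Put $\mu=\mathbb EZ$, $\alpha_t=\sum_{s\le t}a_{ts}$, and
$$S_t=\sum_{s<t}a_{ts}\,\mathbb E\big[(\mu-Z_s)\mathbf 1\{\tau\ge t\}\big].$$
Each expectation is nonnegative, since both factors are nonincreasing in $Z_s$ given the other draws. Also $S_2>0$. The condition $B(k,1)=0$ reads
$$\mu\sum_t\alpha_t^2\,\mathbb P(\tau\ge t)=\sum_t\alpha_tS_t.\tag{11}$$
Thus $\mu>0$. Finally, $\int_0^1\Phi^{-1}(w(p))\,dp=-\mu$.

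**Part (b).** By monotonicity of $\tau$ and Lemma A.1(ii), $D$ is nonincreasing. As $Y_t\to\infty$, an agent who reaches period $t$ stops there. So $D(\infty)=d$, and $d>1$ because $r_1\ne0$ and $\mathbb P(\tau\ge2)>0$.

When $Y_1$ is below the first cutoff, $(\Sigma_\tau^{-1})_{11}\ge1/(1-r_1^2)>1$. Hence $d':=D(-\infty)>d$. By (3), $\log\rho(z)\sim-dz^2/2$ as $z\to\infty$, and $\log\rho(z)\sim-d'z^2/2$ as $z\to-\infty$. This gives both exponents.

**Part (c).** Here $\bar r\le2/5$. By Lemma A.1(iv), the off-diagonal row sums of $\Sigma_n^{-1}$ are at most $\bar r/(1-\bar r)\le2/3$. The absolute one-step regression coefficients sum to at most $\bar r/(2(1-\bar r))\le1/3$, so $\alpha_t\le\frac43a_{tt}$. With $\bar S=\sum_ta_{tt}S_t>0$, equation (11) gives $\mu N\le\frac43\bar S$.

Expand
$$Nb(y)=\sum_t\sum_{v\ge t}\ \sum_{s\le v,\,s\ne t}a_{vt}a_{vs}\,\mathbb E\big[Z_s\mathbf 1\{\tau\ge v\}\mid Y_t=y\big],$$
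and write $Z_s=\mu+(Z_s-\mu)$. The terms in $\mu$ total at most $\frac23\mu N$. Each term in $Z_s-\mu$ is nonpositive by monotonicity, and those with $v=t$ total $-\bar S$. Therefore $Nb(y)\le\frac89\bar S-\bar S<0$.

Regard $D$ and $b$ as functions of $z=k(y)$. For $z>0$, (3) gives
$$\frac{d}{dz}\log\frac{\rho(z)}{\rho(-z)}=\big(D(-z)-D(z)\big)z-b(z)-b(-z)>0.$$
So $\mathbb P(Z>z)>\mathbb P(Z<-z)$ for $z\ge0$, and by taking complements for all $z$. This says that $k(y)+k(-y)>0$ for all $y$. At $p=\bar\Phi(y)$,
$$w(p)+w(1-p)=\bar\Phi(k(y))+\bar\Phi(k(-y))<1.\qquad∎$$

### A1.7 Proof of Proposition 6

Let $B_n$, $J_n$, and $k_n$ belong to the pooled rule. Let $N_n\in[n,Ln]$ be the sum of the values of $N$ for the first $n$ rules. Define the sample analogues
$$P_n\psi=\frac1{N_n}\sum_{i\le n}\sum_{t\in A_i}\psi(Y_{it}),\qquad\hat B_n(\psi,\chi)=\frac1{N_n}\sum_{i\le n}\psi(Y_{iA_i})^\top\Sigma_{A_i}^{-1}\chi(Y_{iA_i}),$$
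and $\hat B_n^\circ(\psi,\chi)=\hat B_n(\psi,\chi)-\beta P_n(\psi\chi)$. The posterior is proportional to $e^{-N_n\hat J_n(k)}\,\Pi(dk)$, where
$$\hat J_n(k)=\tfrac12\hat B_n(k,k)-P_n\log k'=\tfrac12\hat B_n^\circ(k,k)+P_n\log\frac\phi{q_k}+c_0+o(1).\tag{12}$$
The $o(1)$ term does not depend on $k$.

I use the following strong law. Suppose $\xi_i$ is determined by rounds up to $i$ and is dominated by a fixed integrable function of round $i$'s potential draws. Then almost surely
$$\frac1n\sum_{i\le n}\big(\xi_i-\mathbb E[\xi_i\mid\text{earlier rounds}]\big)\to0.$$
To see this, truncate where the dominating function is large. Apply Azuma's inequality to the bounded part and the i.i.d. strong law to the bound on the remainder.

In particular, $P_n\psi\to\mathbb E\psi$ for fixed $\psi\in L^1(\phi)$, and $\hat B_n(\psi,\psi)-B_n(\psi,\psi)\to0$ for fixed $\psi\in L^2(\phi)$. Below, "eventually" means almost surely for all large $n$. Fix $\delta\in(0,1)$.

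**Step 1: the denominator.** By Lemma A.3, finitely many $\Delta$-balls of radius $\delta$, centered at pseudo-true maps for this horizon, cover all possible $k_n$. Each has positive prior probability. On a ball $U$ containing $k_n$, we have $J_n\le J_n(k_n)+C\delta$.

Apply Jensen's inequality under $\Pi(\cdot\mid U)$, and the strong law to the $\Pi(\cdot\mid U)$-average of $\hat J_n$. Since there are finitely many balls, eventually
$$\int e^{-N_n\hat J_n}\,d\Pi\ge e^{-N_n(J_n(k_n)+C\delta)}.\tag{13}$$

**Step 2: the i.i.d. part of the numerator.** Let $\mathcal C$ be the space of nondecreasing maps $\mathbb R\to[-\infty,\infty]$, identified when equal almost everywhere, with convergence at continuity points. It is compact and metrizable. Fix $k_0\in\mathcal C$ and $M>0$ with $M+c_0>1+1/(2\lambda)$.

KL divergence is the supremum of its values on finite interval partitions with endpoints in a given dense set. So there are a partition with endpoints at continuity points of $k_0$, and a number $\delta'>0$, such that
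$$\sum_E\Phi(E)\log\frac{\Phi(E)}{Q_{k_0}(E)+\delta'}>\min\{\mathrm{KL}(\Phi\|Q_{k_0}),M\}-\delta.$$
On some neighborhood $U$ of $k_0$, we have $Q_k(E)\le Q_{k_0}(E)+\delta'$ for every cell $E$. With $E(y)$ the cell containing $y$, factor
$$\frac{q_k(y)}{\phi(y)}=\frac{q_k(y)/Q_k(E(y))}{\phi(y)/\Phi(E(y))}\cdot\frac{Q_k(E(y))}{\Phi(E(y))}.$$

The observed scores, in order of inspection, are i.i.d. standard normal, and the first factor has mean 1. Its product over observations, integrated against $\Pi$, is a nonnegative martingale. It is therefore almost surely bounded. The strong law for cell frequencies handles the second factor. Eventually,
$$\int_Ue^{-N_nP_n\log(\phi/q_k)}\,d\Pi\le e^{-N_n(\min\{\mathrm{KL}(\Phi\|Q_{k_0}),M\}-2\delta)}.\tag{14}$$

**Step 3: the quadratic part of the numerator.** I claim that, after shrinking $U$, eventually every feasible $k\in U$ satisfies
$$\tfrac12\hat B_n^\circ(k,k)\ge\min\{\tfrac12B_n^\circ(k_0,k_0),M\}-\delta.\tag{15}$$
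Since $\hat B_n^\circ(k,k)\ge\beta P_nk^2$, it suffices to consider $k$ with $P_nk^2\le M':=2M/\beta$.

Let $[k]_K$ denote truncation to $[-K,K]$. As $U$ shrinks, the bounded envelope $\sup_{k\in U}|[k]_K-[k_0]_K|$ tends to 0 at continuity points of $k_0$. By the strong law for this envelope, for each fixed $K$ we can make
$$\limsup_n\,\sup_{k\in U}P_n\big|[k]_K-[k_0]_K\big|$$
as small as we wish.

If $k_0\notin L^2(\phi)$, choose $K$ with $\mathbb E[k_0]_K^2>M'+1$. For small $U$, eventually no $k\in U$ has $P_nk^2\le M'$, and (15) holds.

If $k_0\in L^2(\phi)$, put $\chi=[k_0]_K$. Positivity of $\hat B_n^\circ$ and Lemma A.1(i) give
$$\hat B_n^\circ(k,k)\ge\hat B_n^\circ(\chi,\chi)+2\hat B_n^\circ(k-\chi,\chi)\ge\hat B_n^\circ(\chi,\chi)-CK\,P_n|k-\chi|.$$
For $K'>K$,
$$P_n|k-\chi|\le M'/K'+P_n\big|[k]_{K'}-[k_0]_{K'}\big|+P_n(|k_0|-K)^+.$$
As $K\to\infty$, we have $K\,\mathbb E(|k_0|-K)^+\to0$, and $B_n^\circ(\chi,\chi)-B_n^\circ(k_0,k_0)\to0$ uniformly in $n$. Choose $K$ large, then $K'$ large, then $U$ small. The strong law for $\hat B_n^\circ(\chi,\chi)$ now gives (15).

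**Step 4: conclusion.** Combining (12)–(15), eventually
$$\Pi_n(U)\le\exp\big(-N_n[\min\{J_n(k_0),M+c_0\}-J_n(k_n)-C\delta]\big).\tag{16}$$
Comparison with the identity map gives $J_n(k_n)\le1/(2\lambda)<M+c_0-1$.

Fix $\eta>0$. There is $\eta'\in(0,1)$ with the following property. If $k^*\in\mathcal K$, $\|k_0-k^*\|\le\eta'$, and $k$ is within $\eta'$ of $k_0$ in $\mathcal C$, then $\sup|\Phi\circ k-\Phi\circ k^*|\le\eta$. Otherwise, Lemma A.3 would give a sequence of counterexamples along which both distribution functions converge weakly, and hence uniformly, to the same continuous distribution function.

Choose $\delta$ with $C\delta<\eta'^2/(4\Lambda)$. Cover $\mathcal C$ by finitely many neighborhoods satisfying (16), each within $\eta'$ of its center. By (2), those whose centers have $\|k_0-k_n\|>\eta'$ receive exponentially small posterior probability. On the others, $\sup_x|G(x)-G_n(x)|\le\eta$. Letting $\eta$ run through a sequence tending to zero completes the proof. ∎
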